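# A short proof of the minimax rate for outcome annotation with discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the minimax rate for estimating an average treatment effect from $n$ records $(X,A,Y)$ and $m$ further records $(X,A)$, all drawn independently from one population. The covariate takes $d$ values, treatment and outcome are binary, and propensities lie in $[\epsilon,1-\epsilon]$ for a fixed $0<\epsilon<1/2$. The theorem, due to the source paper [S], states that for all $n\ge1$, $m\ge0$ and $d\ge2$ the minimax mean-squared error satisfies

$$R_\epsilon(n,m,d)\asymp_\epsilon\min\Big\{1,\ \frac1n+\frac{d^2}{(n+m)^2\log^2(en)}\Big\}.$$

The new proof rests on three elementary lemmas. The upper bound uses one weight formula in every cell. The lower bound uses an explicit binomial prior and generates the data by rejection sampling, which makes the likelihood a polynomial. The remaining assertions of the source theorem, on the known-marginal limit and on sequences of experiments, are proved as well.

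## 1 Introduction

An observational study often records covariates and treatments for many units but can afford to measure outcomes for only a few. The source paper [S, Theorem 4] determines how much the outcome-free records help when the covariate is discrete, treatment and outcome are binary, and overlap holds at a fixed level. In the rate above, they enlarge the sample size in the alphabet-dependent term from $n$ to $n+m$. They affect neither the term $1/n$ nor the logarithm.

The source develops its results through 29 lemmas and well over a hundred pages. This paper proves its main theorem in full, as Theorem 3 below, using only textbook facts.

For the upper bound, the source uses a pilot sample to sort cells into light and heavy ones, because its Chebyshev approximation is accurate only on a bounded interval. Here the polynomial is replaced by the entire function $\sin^2(\sqrt{L\lambda})/(L\lambda)$, which is at most $1/(L\lambda)$ on the whole half-line. Its derivatives at zero correct the usual inverse-count weight in every cell at once. One mean and variance calculation (Lemma 1) then suffices.

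For the lower bound, a finite-difference identity produces a biased random sign that is uncorrelated with the first few positive powers of a cell weight (Lemma 2). The data are generated by rejection sampling, and the rejected proposals are shown to the statistician. The two hypotheses then give every transcript exactly the same probability, unless a labeled record lands in a frequently proposed cell (Lemma 3). This half of the proof needs no approximation theory, no Poissonization and no likelihood expansion.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. Sections 5 and 6 explain the estimator and interpret the rate. Appendices A to D contain the proofs.

## 2 Related work

For $m=0$, Zeng et al. [2024] prove the upper bound $1/n+d^2/n^2$ and, for $d\lesssim n\log n$, the lower bound $1/n+d^2/(n\log n)^2$. Tan and Syrgkanis [2026, Section 6.2] report a light/heavy polynomial estimator that closes this gap. The source [S] treats all $m$. All three build on the method of polynomial approximation and moment matching in Jiao et al. [2015] and Wu and Yang [2016].

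The estimator below starts from the inverse-count weight and Poisson-prefix averaging of [S]. The idea of dropping the pilot sample and designing the bias directly, as $e^{-\lambda}$ times a chosen function, comes from the support-size estimator of Wu and Yang [2019]. Non-polynomial constructions for related problems appear in Orlitsky et al. [2016] and Polyanskiy and Wu [2019]. The function used here is the Fejér kernel in the variable $\sqrt\lambda$. It is also a scaling limit of the source's polynomial $E_L$.

The lower bound is a test between two mixtures [Tsybakov, 2009, Chapter 2]. From [S] it keeps the shared treatment–covariate table and the placement of a hidden sign in the treated outcomes. The affine shift between the arms, the reservoir cell and the reweighting of a signed measure already occur in Zeng et al. [2024], who build on Wu and Yang [2016].

The link between matched moments and uninformative low-order collisions goes back to Raskhodnikova et al. [2009]. The measure in Lemma 2 resembles the dual polynomial of Špalek [2008], which is also supported essentially on the squares. Adibi and Krysta [2026] construct explicit interpolation priors for entropy estimation. Rejection sampling is classical [von Neumann, 1951], but I do not know of an earlier use of it in place of Poissonization in such a bound.

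| Step | Source [S] | This paper |
|---|---|---|
| Estimator | pilot test, two branches, calibration | one weight formula |
| Variance | factorial lifts, Poincaré inequality, routing errors | inverse Poisson moments |
| Prior | alternation theorem, Markov's polynomial inequality | one binomial identity |
| Testing bound | Poisson mixtures, transfer to fixed samples | equal probabilities, union bound |
| Known-marginal limit | finite covers of the parameter space | plug-in bound with a rate |

*Table 1: The corresponding steps of the two proofs.*

## 3 Model and experiment

Write $[d]=\{1,\dots,d\}$, let $\mathrm{TV}$ denote total variation distance, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and a subscript $\epsilon$ lets those constants depend on $\epsilon$. Throughout, $0<\epsilon<1/2$, $n\ge1$, $m\ge0$ and $d\ge2$.

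**Definition 1 (Model and target).** For a law $P$ of $(X,A,Y)$ on $[d]\times\{0,1\}^2$, put

$$s_{ax}=P(X=x,A=a),\qquad p_x=s_{0x}+s_{1x},\qquad \mu_{ax}=P(Y=1\mid X=x,A=a),$$

with $\mu_{ax}=0$ when $s_{ax}=0$. The table $(s_{ax})$ is denoted $P_{XA}$. The class $\mathcal M_{d,\epsilon}$ consists of the laws with $s_{ax}\ge\epsilon p_x$ for all $a$ and $x$. The target is

$$\tau(P)=\sum_xp_x(\mu_{1x}-\mu_{0x})\in[-1,1].$$

The constraint says that the propensity lies in $[\epsilon,1-\epsilon]$ in every occupied cell. Under consistency and conditional exchangeability, $\tau(P)$ is the average treatment effect.

**Definition 2 (Minimax risks).** The data are a labeled sample $\mathcal L_n\sim P^{\otimes n}$ and an independent auxiliary sample $\mathcal U_m\sim P_{XA}^{\otimes m}$. Define

$$R_\epsilon(n,m,d)=\inf_T\sup_{P\in\mathcal M_{d,\epsilon}}E\{T(\mathcal L_n,\mathcal U_m)-\tau(P)\}^2 .$$

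The known-marginal risk $R_\epsilon^{\rm known}(n,d)$ is defined in the same way, with the infimum over measurable rules $T(\mathcal L_n,P_{XA})$ taking values in $[-1,1]$.

## 4 Main minimax results

**Definition 3 (Rate).** Put $N=n+m$, $\ell=\log(en)$ and

$$r(n,m,d)=\min\Big\{1,\ \frac1n+\frac{d^2}{N^2\ell^2}\Big\}.$$

The upper bound is attained by a corrected inverse-propensity average.

**Algorithm 1 (Corrected inverse-count estimator).** If $n=1$, set $\hat\tau=0$. Otherwise put

$$n_0=\lfloor n/2\rfloor,\qquad t=\frac N4,\qquad L=\frac\ell6,\qquad h(j)=\frac{2(-4L)^j\,j!}{(2j+2)!}.$$

1. Set aside the first $n_0$ labeled records. The $(X,A)$ parts of the other $N-n_0$ records form the *pool*.
2. For $0\le j\le N-n_0$, let $K_{ax}$ count the occurrences of $(x,a)$ among the first $j$ pool records, and set
$$W_{ax}=1+K_{1-a,x}\,\frac{1-h(K_{ax}+1)}{K_{ax}+1},\qquad T_j=\frac1{n_0}\sum_{i=1}^{n_0}(2A_i-1)\,Y_i\,W_{A_iX_i}.$$
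3. Return $\hat\tau=\sum_{j=0}^{N-n_0}\Pr\{\mathrm{Poi}(t)=j\}\operatorname{clip}(T_j)$.

**Theorem 1 (Upper bound).** For every $P\in\mathcal M_{d,\epsilon}$,

$$E\{\hat\tau-\tau(P)\}^2\lesssim\epsilon^{-2}\,r(n,m,d).$$

**Theorem 2 (Converse).** $R_\epsilon(n,m,d)\gtrsim_\epsilon r(n,m,d)$.

These two bounds lead to the main theorem of the source.

**Theorem 3 (Sharp annotation frontier; [S, Theorem 4]).** For every $0<\epsilon<1/2$ there are constants $0<c_\epsilon\le C_\epsilon$ for which the following hold.

- **(Finite samples.)** For all $n\ge1$, $m\ge0$ and $d\ge2$,
$$c_\epsilon\,r(n,m,d)\le R_\epsilon(n,m,d)\le C_\epsilon\,r(n,m,d).$$
- **(No auxiliary records.)** $r(n,0,d)=\min\{1,\ 1/n+d^2/(n^2\log^2(en))\}$.
- **(Known-marginal limit.)** For fixed $n$ and $d$, $R_\epsilon(n,m,d)\to R_\epsilon^{\rm known}(n,d)$ as $m\to\infty$.
- **(Sequences.)** Let $m_n\ge0$ and $d_n\ge2$ be integers, and put $N_n=n+m_n$ and $\ell_n=\log(en)$. Then
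$$R_\epsilon(n,m_n,d_n)\to0\iff \frac{d_n}{N_n\ell_n}\to0,$$
$$R_\epsilon(n,m_n,d_n)=O(1/n)\iff d_n=O\Big(\frac{N_n\ell_n}{\sqrt n}\Big).$$
Moreover, $R_\epsilon(n,m_n,d_n)=o(R_\epsilon(n,0,d_n))$ if and only if
$$\frac{d_n}{\sqrt n\,\ell_n}\to\infty\qquad\text{and}\qquad\frac{d_n/(N_n\ell_n)}{\min\{1,d_n/(n\ell_n)\}}\to0 .$$

The third assertion holds in a quantitative form.

**Theorem 4 (Distance to the known-marginal risk).** For $m\ge1$,

$$0\le R_\epsilon(n,m,d)-R_\epsilon^{\rm known}(n,d)\le(4n+8)\sqrt{2d/m}.$$

## 5 The corrected inverse-count estimator

Fix an occupied cell and an arm. The ideal inverse-propensity weight is $1+\rho$, where $\rho=s_{1-a,x}/s_{ax}$. In a pool prefix of Poisson length, the count $K$ of this arm has mean $\lambda=ts_{ax}$, and the count $V$ of the other arm has mean $\rho\lambda$.

The plain weight $1+V/(K+1)$ falls short on average by $\rho e^{-\lambda}$. Summed over cells, this can produce a bias of order $d/N$. Inserting the factor $1-h(K+1)$ changes the shortfall to $\rho e^{-\lambda}F(\lambda)$, where

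$$F(\lambda)=\sum_{j\ge0}h(j)\frac{\lambda^j}{j!}=\frac{\sin^2\sqrt{L\lambda}}{L\lambda}.\tag{1}$$

The second equality is the Taylor series of $\sin^2y=(1-\cos2y)/2$. Since $\lambda F(\lambda)\le1/L$ for every $\lambda>0$, the bias bound improves by the factor $L$. The price is a factor $e^{2L}=(en)^{1/3}$ on a lower-order variance term.

**Proof roadmap.** Lemma 1 gives Theorem 1, and Lemmas 2 and 3 give Theorem 2. Theorem 4 is proved directly in Appendix C. Appendix D assembles the pieces.

## 6 Interpretation and extensions

The proofs show why the logarithm involves $n$ and not $n+m$. In the upper bound, the variance inflation must be absorbed by the labeled sample, so $L$ is taken of order $\log n$. In the lower bound, only cells containing a labeled record can reveal the hidden sign. There are at most $n$ such cells, so about $\log n$ vanishing moments suffice for every $m$.

Letting $m\to\infty$ in Theorem 3 also gives $R_\epsilon^{\rm known}(n,d)\asymp_\epsilon1/n$, which is Theorem 1 of [S].

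**Limitations and future work.** The tuning of Algorithm 1 uses neither $\epsilon$ nor $d$, but its practical performance is not studied here. The constants and their dependence on $\epsilon$ are not optimized. The source's guarantees for its own two estimators (its Theorems 2 and 6) are not needed and are not reproved.

# Appendices

## A Upper-bound ingredients

**Lemma 1 (One weight).** Let $\lambda>0$ and $0\le\rho\le1/\epsilon$. Let $K\sim\mathrm{Poi}(\lambda)$ and $V\sim\mathrm{Poi}(\rho\lambda)$ be independent, and put $W=1+V\{1-h(K+1)\}/(K+1)$. Then

$$0\le1+\rho-EW\le\rho\min\Big\{1,\frac1{L\lambda}\Big\},\qquad \lambda\operatorname{Var}W\le\frac{76}{\epsilon^2}\Big(1+\frac{e^{2L}}{1+\lambda}\Big).$$

*Proof.* **1. Mean.** Since $h(0)=1$,

$$EW-1=\rho e^{-\lambda}\sum_{j\ge1}\{1-h(j)\}\frac{\lambda^j}{j!}=\rho\{1-e^{-\lambda}F(\lambda)\}.$$

The first claim follows from (1).

**2. Uncorrected term.** Put $U=1/(K+1)$, so that $W=1+VU-VUh(K+1)$. Shifting the Poisson series gives

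$$E\frac1{(K+1)\cdots(K+j)}=\frac{\Pr(K\ge j)}{\lambda^j}.$$

Because $K+i\le i(K+1)$, it follows that $EU^j\le j!/\lambda^j$. Also $U^2\le\frac1{(K+1)(K+2)}+U^3$ and $2\lambda e^{-\lambda}\le1$, so

$$\operatorname{Var}U\le\frac1{\lambda^2}+\frac6{\lambda^3}-\frac{(1-e^{-\lambda})^2}{\lambda^2}\le\frac7{\lambda^3}.$$

By independence,

$$\operatorname{Var}(VU)=\rho\lambda\,EU^2+\rho^2\lambda^2\operatorname{Var}U\le\frac9{\epsilon^2\lambda}.$$

**3. Correction.** The inequality $(2j+1)\binom{2j}{j}\ge4^j$ gives $|h(j)|\le L^j/(j+1)!\le e^L/(j+1)$. Hence $|h(K+1)|\le e^LU$. Moreover $EV^2\le\epsilon^{-2}\lambda(1+\lambda)$ and, since $U\le1$,

$$\lambda^2(1+\lambda)^2EU^4\le\lambda^2EU^2+2\lambda^3EU^3+\lambda^4EU^4\le38.$$

Therefore

$$E\{VUh(K+1)\}^2\le e^{2L}\,EV^2\,EU^4\le\frac{38\,e^{2L}}{\epsilon^2\lambda(1+\lambda)}.$$

The variance of $W$ is at most twice the sum of the final bounds in Steps 2 and 3. ∎

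## B Common-marginal lower bounds

**Lemma 2 (A hidden biased sign).** For every integer $M\ge1$ there is a finitely supported random pair $(w,\chi)\in[1,8M^2]\times\{-1,1\}$ such that

$$Ew\le16,\qquad E\chi\ge\frac1{16},\qquad E[\chi f(w)]=0$$

for every polynomial $f$ of degree at most $M$ with $f(0)=0$.

*Proof.* For $|j|\le M$, put $b_j=\binom{2M}{M+j}\big/\binom{2M}{M}\le1$ and $u_j=2+6j^2$. Define a finitely supported signed measure $\sigma$ on $[1,8M^2]$ by

$$\int g\,d\sigma=\sum_{j=-M}^M(-1)^jb_j\,\frac{g(1)-g(u_j)}{u_j-1}.$$

It has three properties.

- If $g$ is a polynomial of degree at most $M$, the quotient is a polynomial in $j$ of degree less than $2M$. The sum is a multiple of its $2M$-th finite difference, so $\int g\,d\sigma=0$.
- If $g(u)=1/u$, the quotient is $1/u_j$. Since $b_j/u_j$ decreases in $|j|$, the alternating sum satisfies $\int u^{-1}d\sigma\ge\frac12-\frac28=\frac14$.
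- The total mass of $|\sigma|$ is at most $2\sum_{j\in\mathbb Z}(1+6j^2)^{-1}\le2(1+\pi^2/18)\le4$.

Thus $z=\int u^{-1}d|\sigma|$ lies in $[1/4,4]$. Let $\Pr(w=u)=|\sigma(\{u\})|/(zu)$, and let $\chi$ be the sign of $\sigma(\{w\})$. Then $Ew\le4/z\le16$, and for every function $f$,

$$E[\chi f(w)]=\frac1z\int\frac{f(u)}u\,d\sigma(u).$$

The remaining two claims follow from the first two properties. ∎

**Definition 4 (The two priors).** Put

$$M=\lceil\ell\rceil,\qquad k=d-1,\qquad\kappa=1-2\epsilon,\qquad B=17M^2,\qquad H=272NM .$$

Let $\omega=(w_x,\chi_x)_{x\le k}$ consist of independent copies of the pair in Lemma 2. Set $v_x=2w_x+\kappa\le B$ and $S=H+\sum_{x\le k}v_x$. For $\theta\in\{-1,1\}$, define the law $P_{\theta,\omega}$ by

$$s_{1x}=\frac{w_x}S,\qquad s_{0x}=\frac{w_x+\kappa}S,\qquad\mu_{1x}=\frac{1+\theta\chi_x}2,\qquad\mu_{0x}=\frac12\qquad(x\le k).$$

The reservoir cell $d$ has $s_{0d}=s_{1d}=H/(2S)$ and $\mu_{0d}=\mu_{1d}=1/2$. Let $Q_\theta$ be the law of $(\mathcal L_n,\mathcal U_m)$ under $P_{\theta,\omega}$, averaged over $\omega$.

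All propensities lie in $[1/(3-2\epsilon),1/2]$. The left endpoint exceeds $\epsilon$, because $1-\epsilon(3-2\epsilon)=(1-\epsilon)(1-2\epsilon)>0$. Hence $P_{\theta,\omega}\in\mathcal M_{d,\epsilon}$, and

$$\tau(P_{\theta,\omega})=\frac\theta{2S}\sum_{x\le k}v_x\chi_x.\tag{2}$$

**Lemma 3 (Indistinguishability).** $\mathrm{TV}(Q_1,Q_{-1})\le1/e$.

*Proof.* **1. Rejection sampling.** Given $\theta$ and $\omega$, make independent proposals as follows. Propose each cell $x\le k$ with probability $B/(H+kB)$, and the cell $d$ with probability $H/(H+kB)$. Accept a cell $x\le k$ with probability $v_x/B$, and always accept $d$. On acceptance, draw $(A,Y)$ from its conditional law in that cell.

The accepted proposals are independent draws from $P_{\theta,\omega}$. Stop at the $N$-th acceptance, and erase $Y$ from the last $m$ accepted proposals. The *transcript* is the resulting ordered list, including the rejected proposals and their cells. The data are a function of the transcript, so it suffices to compare the two transcript laws.

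Let $G_x$ be the number of transcript entries in cell $x$. Call a transcript *crowded* if some cell $x\le k$ contains a labeled record and has $G_x>M$.

**2. Uncrowded transcripts carry no information.** Given $\theta$ and $\omega$, the probability of a particular transcript is a product over its entries. Entries in cell $d$ contribute constants. An entry in cell $x\le k$ contributes $(H+kB)^{-1}$ times one of the following factors.

| Entry | Factor |
|---|---|
| rejected | $B-2w_x-\kappa$ |
| unlabeled control | $w_x+\kappa$ |
| labeled control | $(w_x+\kappa)/2$ |
| unlabeled treated | $w_x$ |
| labeled treated, with outcome $y$ | $w_x\{1+(2y-1)\theta\chi_x\}/2$ |

Since $(\theta\chi_x)^2=1$, the product of the factors from cell $x$ has the form

$$g_x(w_x)+\theta\chi_xf_x(w_x),$$

where $f_x$ and $g_x$ are polynomials of degree at most $G_x$ determined by the transcript. Each occurrence of $\theta\chi_x$ comes with a factor $w_x$, so $f_x(0)=0$. If the cell contains no labeled record, then $f_x\equiv0$.

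For an uncrowded transcript, Lemma 2 therefore gives $E[\chi_xf_x(w_x)]=0$ in every cell. The cells are independent under the prior, so the averaged probability of that transcript does not depend on $\theta$. It remains to show that crowding has probability at most $1/e$ for every fixed $\theta$ and $\omega$.

**3. A given cell is rarely proposed $M$ times.** Fix $x\le k$, and imagine the proposals continuing forever. The transcript ends no later than the $N$-th proposal of $d$. Also $M\le N$, because $\ell\le n$. Thus $G_x\ge M$ implies that at least $M$ of the first $2N$ proposals falling in $\{x,d\}$ fall in $x$. Each does so independently, with probability at most $B/H=M/(16N)$. Hence

$$\Pr(G_x\ge M)\le\binom{2N}M\Big(\frac M{16N}\Big)^M\le\Big(\frac e8\Big)^M\le e^{-M}\le\frac1{en}.$$

**4. Union bound over the labeled records.** Let $X_i$ be the cell of the $i$-th accepted proposal. In rejection sampling, an accepted draw is independent of the rejections before it and of all the other rounds. So $X_i$ is independent of $G_x-\mathbf 1\{X_i=x\}$, the number of other entries in cell $x$. This number is at most $G_x$, and therefore

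$$\Pr(X_i=x,\ G_x>M)\le\Pr(X_i=x)\Pr(G_x\ge M)\le\frac{\Pr(X_i=x)}{en}.$$

Summing over $x\le k$ and $i\le n$ bounds the probability of crowding by $1/e$. ∎

## C Known-marginal experiment and verification note

*Proof of Theorem 4.* **1. Left inequality.** Given an estimator $T(\mathcal L_n,\mathcal U_m)$ and a table $s$, average $\operatorname{clip}T$ over $\mathcal U_m\sim s^{\otimes m}$. The result is a known-marginal rule, polynomial in $s$. By Jensen's inequality its risk is no larger than that of $T$.

**2. Estimating the table.** Let $P\in\mathcal M_{d,\epsilon}$ have table $s$, and let $\hat s$ be the empirical table of $\mathcal U_m$. The tables allowed by the model form a compact set. For each of the finitely many values of $\hat s$, fix a nearest allowed table $\tilde s$ in the norm $\|\cdot\|_1$. Then $\Delta=\|\tilde s-s\|_1$ satisfies

$$E\Delta\le2E\|\hat s-s\|_1\le2\sum_{a,x}\sqrt{s_{ax}/m}\le2\sqrt{2d/m}.$$

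**3. Right inequality.** Let $T$ be a known-marginal rule with worst-case risk $\bar R$, and use $T(\mathcal L_n,\tilde s)$. Condition on $\mathcal U_m$, and let $\tilde P$ be the law with table $\tilde s$ and the outcome regressions of $P$. Then

$$\tilde P\in\mathcal M_{d,\epsilon},\qquad|\tau(\tilde P)-\tau(P)|\le\Delta,\qquad\mathrm{TV}(\tilde P^{\otimes n},P^{\otimes n})\le n\Delta/2 .$$

Under $\tilde P$, the rule has risk at most $\bar R$. On $[-1,1]$, squared loss is bounded by $4$ and is $4$-Lipschitz in the target. The conditional risk under $P$ is therefore at most $\bar R+(2n+4)\Delta$. Take expectations, and then the infimum over $T$. ∎

**Verification note.** The source reports a Lean verification of its own proof. The proofs given here use none of its lemmas and have not been machine-checked.

## D Proofs of the main results

*Proof of Theorem 1.* The risk never exceeds $4$, and $r=1$ when $n=1$. It therefore suffices to take $n\ge2$ and prove a bound of order $\epsilon^{-2}\{1/n+d^2/(N\ell)^2\}$.

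**1. Poisson counts.** For the analysis only, extend the pool to an infinite independent sequence from $P_{XA}$, so that $T_j$ is defined for all $j$. Let $J\sim\mathrm{Poi}(t)$ be independent of everything else. Then $\hat\tau$ is the conditional mean of $\operatorname{clip}(T_J)\mathbf 1\{J\le N-n_0\}$ given the data. Since $N-n_0\ge2t$ and $|\tau|\le1$, the inequalities of Jensen and Chebyshev give

$$E(\hat\tau-\tau)^2\le E(T_J-\tau)^2+\Pr(J>2t)\le E(T_J-\tau)^2+\frac4N .$$

In $T_J$, the counts $K_{ax}\sim\mathrm{Poi}(ts_{ax})$ are independent of one another and of the first $n_0$ records. Write $T_J=\Psi_1-\Psi_0$ and $\tau=\psi_1-\psi_0$, where

$$\Psi_a=\frac1{n_0}\sum_{i\le n_0}\mathbf 1\{A_i=a\}Y_iW_{aX_i},\qquad\psi_a=\sum_xp_x\mu_{ax}.$$

It is enough to bound the error in each arm. Fix $a$, drop it from the notation, and sum only over occupied cells. Lemma 1 applies to $W_x$ with $\lambda_x=ts_x$ and $1+\rho_x=p_x/s_x\le1/\epsilon$.

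**2. Bias.** By Lemma 1,

$$|E\Psi-\psi|=\sum_xs_x\mu_x(1+\rho_x-EW_x)\le\sum_x\frac{s_x\rho_x}{L\lambda_x}\le\frac d{\epsilon tL}=\frac{24\,d}{\epsilon N\ell}.$$

**3. Variance.** Condition on the weights, which are independent across cells. The law of total variance and the bound $1\le EW_x\le1/\epsilon$ give

$$\operatorname{Var}\Psi\le\frac1{n_0}\sum_xs_xEW_x^2+\sum_xs_x^2\operatorname{Var}W_x\le\frac1{\epsilon^2n_0}+\frac1t\sum_x\Big(\frac1{n_0}+s_x\Big)\lambda_x\operatorname{Var}W_x .$$

Both $n_0$ and $t$ are at least $n/4$, so $1/n_0+s_x\le4(1+\lambda_x)/n$. Lemma 1 now yields

$$\epsilon^2\operatorname{Var}\Psi\le\frac1{n_0}+\frac{76}t\Big(\frac d{n_0}+1+\frac{4de^{2L}}n\Big)\lesssim\frac1n+\frac{de^{2L}}{nN}.$$

Finally, $L^2e^{4L}\le e^{6L}=en$, so

$$\frac{2de^{2L}}{nN}\le\frac{d^2}{N^2L^2}+\frac{L^2e^{4L}}{n^2}\le\frac{36\,d^2}{N^2\ell^2}+\frac en .$$

Adding the squared bias completes the proof. ∎

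*Proof of Theorem 2.* Put $\beta=\min\{1,d/(N\ell)\}$. Directly from Definition 3,

$$r(n,m,d)\le\frac1n+\beta^2\le2\,r(n,m,d).\tag{3}$$

So it suffices to show that $R_\epsilon\gtrsim1/n$ and $R_\epsilon\gtrsim_\epsilon\beta^2$.

**1. The term $1/n$.** Put all the mass in one cell, with propensity $1/2$, control mean $1/2$ and treated mean $(1\pm n^{-1/2})/2$. The two laws share their table, and their targets are $\pm c$ with $c=1/(2\sqrt n)$.

The Hellinger affinity of one labeled record is $\frac12+\frac12\sqrt{1-1/n}\ge1-\frac1{2n}$. The mass functions $q_\pm$ of the full data therefore satisfy $\sum\sqrt{q_+q_-}\ge1/2$. By Cauchy–Schwarz, $\sum\min(q_+,q_-)\ge1/8$. Since $(T-c)^2+(T+c)^2\ge2c^2$, every estimator $T$ has average risk at least $c^2/8=1/(32n)$.

**2. Few cells.** Use the notation of Definition 4, and note that $d\le2k$, $M\le2\ell$ and $\ell\le2\sqrt n$. If $k<2^{26}M^2/\kappa^2$, then $d\lesssim_\epsilon\ell^2$. Hence $\beta\lesssim_\epsilon\ell/n\le2/\sqrt n$, and Step 1 already gives $R_\epsilon\gtrsim_\epsilon\beta^2$.

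**3. Many cells: separation.** Now let $k\ge2^{26}M^2/\kappa^2$. Lemma 2 gives $E[w_x\chi_x]=0$, and so

$$E[v_x\chi_x]=\kappa E\chi_x\ge\frac\kappa{16},\qquad Ev_x\le33,\qquad Ev_x^2\le33B .$$

Put

$$\eta=\frac{\kappa k}{32(H+33k)},\qquad Z=\sum_{x\le k}v_x\chi_x-\eta S=\sum_{x\le k}v_x(\chi_x-\eta)-\eta H .$$

Then $EZ\ge\kappa k/32$. Since $|\chi_x-\eta|\le2$, also $\operatorname{Var}Z\le132\,kB\le2^{12}kM^2$. Chebyshev's inequality gives

$$\Pr(Z<0)\le\frac{2^{22}M^2}{\kappa^2k}\le\frac1{16}.$$

By (2), $Z\ge0$ implies $\theta\,\tau(P_{\theta,\omega})\ge\eta/2$.

**4. Many cells: testing.** Draw $\theta$ uniformly, independently of $\omega$. By Lemma 3, every estimator $T$ satisfies

$$\Pr(\theta T\le0)\ge\frac{1-1/e}2>\frac5{16}.$$

With probability at least $1/4$, both $\theta T\le0$ and $Z\ge0$ hold, and then the error is at least $\eta/2$. Thus $R_\epsilon\ge\eta^2/16$. Because $H/k\lesssim N\ell/d$, we have $\eta\gtrsim\kappa\beta$, as required. ∎

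*Proof of Theorem 3.* Theorems 1 and 2 give the first assertion, Definition 3 gives the second, and Theorem 4 gives the third. For the sequences, put

$$\alpha_n=\min\Big\{1,\frac{d_n}{n\ell_n}\Big\},\qquad\beta_n=\min\Big\{1,\frac{d_n}{N_n\ell_n}\Big\}.$$

By the first assertion and (3),

$$R_\epsilon(n,m_n,d_n)\asymp_\epsilon\frac1n+\beta_n^2,\qquad\frac{R_\epsilon(n,m_n,d_n)}{R_\epsilon(n,0,d_n)}\asymp_\epsilon\frac{1+n\beta_n^2}{1+n\alpha_n^2}.$$

The risk therefore tends to zero exactly when $\beta_n\to0$, and it is $O(1/n)$ exactly when $\beta_n=O(n^{-1/2})$. The ratio tends to zero exactly when $\sqrt n\,\alpha_n\to\infty$ and $\beta_n/\alpha_n\to0$.

Each of the three conditions on $\beta_n$ forces $\beta_n\to0$, so each is unchanged when $\beta_n$ is replaced by $d_n/(N_n\ell_n)$. Finally, $\sqrt n\,\alpha_n=\min\{\sqrt n,\ d_n/(\sqrt n\,\ell_n)\}$ tends to infinity exactly when $d_n/(\sqrt n\,\ell_n)$ does. ∎

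## References

[S] The source manuscript, on the minimax value of outcome annotation in a finite-alphabet causal experiment. The copy consulted shows neither title nor authors.

Adibi, A. and Krysta, P. (2026). Optimal Rényi and logarithmic additive functional entropy estimation. arXiv:2610.28999.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39.

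Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
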